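\documentclass{scrartcl}
\KOMAoptions{fontsize=10}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{mtheorem}[theorem]{Main Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Set}{\mathsf{Set}}
\newcommand{\LC}{\mathsf{LC}}
\newcommand{\suc}{\mathsf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fl}[1]{\langle #1\rangle}

\title{The monads of typed binding signatures:\\
freeness and an Ackermann lower bound for isomorphism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Initial Semantics describes a language by two kinds of data: a monad, which
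accounts for substitution, and morphisms of modules, which account for the
constructors. Ahrens and Zsid\'o characterized the syntax $\Sigma(S)$ of any
simply--typed binding signature $S$ in this way. We determine how much of their
characterization survives when only the monad is kept.

We show that the monad $\Sigma(S)$ is always the syntax monad of a signature
\emph{without binders}, in general an infinite one, and we obtain a complete
isomorphism invariant. For instance, every countable untyped signature with a
binder all of whose arguments bind, and with a constructor of at least two
arguments, generates the same monad as the lambda calculus.

For finite signatures which are untyped or have no binders, isomorphism of the
generated monads is decidable in polynomial time. Our main theorem says that with
both binders and finitely many types it is Ackermann--hard, and hence has no
primitive recursive algorithm, even for finite signatures differing in a single
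arity. We leave open whether it is decidable. We prove undecidable two
neighbouring problems for finite signatures, concerning extensions and linear
embeddings, and also isomorphism itself for signatures given by finitely many
arity schemes over the infinite set of simple types.
\end{abstract}

\tableofcontents

\section{Introduction}

The terms of a language with variable binding form a monad, whose structure is
given by capture--avoiding substitution \cite{AR99}. A morphism between two such
monads is a translation which commutes with substitution, and an isomorphism is
such a translation which is bijective in every context and at every type.

Ahrens and Zsid\'o \cite{AZ11} characterize the syntax $\Sigma(S)$ of a typed
binding signature $S$ as the initial \emph{representation} of $S$. A
representation is more than a monad: it also carries one morphism of modules for
each arity of $S$. They motivate modules by the failure of abstraction to be a
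morphism of monads. That failure does not exclude a stronger result, in which the
constructors and their arities would be \emph{recovered} from the monad. For
syntax without binders this is indeed possible.

In this paper we show that no such strengthening holds in the presence of binders.
The monad does not even reveal that the language has a binder. We then identify
exactly what it does retain of the signature, and prove that comparing this
information for two finite signatures is beyond any primitive recursive algorithm.
Throughout, terms are taken up to renaming of bound variables and are subject to no
other equation.

In Subsec.~\ref{subsec:informal} we explain the ideas on the lambda calculus. The
results are listed in Subsec.~\ref{subsec:overview} and compared with the
literature in Subsec.~\ref{subsec:related}.

\subsection{Forgetting the Constructors}\label{subsec:informal}

Consider first a language without binders. A term such as $f(g(x),y)$ arises by
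substituting $g(x)$ into $f(z,y)$, whereas $f(z,y)$ admits only trivial
decompositions. The constructors are thus the indecomposable elements of the monad.

\subsubsection*{Adding binders}

A subterm which mentions a variable bound outside of it cannot have been put in
place by a substitution. Hence there are many more indecomposable terms.

\begin{example}\label{ex:lc}
In the untyped lambda calculus $\LC$, the term
\[ \lambda x.\,\bigl(x\,(y\,z)\bigr)\,(\lambda w.w) \]
is obtained by filling the two holes of $\lambda x.\,(x\,\square)\,\square$ with
$y\,z$ and $\lambda w.w$. The expression $\lambda x.\,(x\,\square)\,\square$
cannot be cut any further. We call it a \emph{prime}.
\end{example}

Each term is assembled from primes in exactly one way. The primes can therefore
serve as the constructors of a language without binders which has the same monad.
All that can be said about a prime in terms of this monad is its type and the types
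of its holes. The monad thus amounts to a table of cardinals, its \emph{spectrum},
which counts the primes of each kind.

\subsubsection*{Adding types}

For $\LC$ every entry of this table is infinite. Types allow us to keep selected
entries finite, and to drown all the others in infinitely many primes. We shall
write down two signatures whose selected entries are the positive and the negative
part of an inclusion--exclusion formula. The formula counts terms in which certain
bound variables are used exactly once, although signatures have no means of
demanding this. Variables used exactly once behave like the tokens of a Petri net,
and the two monads turn out to be isomorphic precisely if a given marking is
unreachable.

\subsection{Overview of the paper}\label{subsec:overview}

For an arbitrary set $T$ of types and an arbitrary $T$--signature $S$, we prove
that the monad $\Sigma(S)$ is free on its primes (Thm.~\ref{thm:free}) and is
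classified by its spectrum (Thm.~\ref{thm:spectrum}). We compute the spectrum of
every countable untyped signature (Prop.~\ref{prop:untyped}). For finite
signatures, the problem of deciding whether $\Sigma(S)$ and $\Sigma(S')$ are
isomorphic monads then behaves as follows:
\begin{center}
\begin{tabular}{l|ll}
 & one type & finitely many types\\ \hline
without binders & polynomial time & polynomial time\\
with binders & polynomial time & Ackermann--hard
\end{tabular}
\end{center}
The last entry is our Main Theorem~\ref{thm:main}. The problem is non--elementary
already over a fixed set of $32$ types.

Two further questions are undecidable for finite signatures over a fixed set of
$26$ types (Thm.~\ref{thm:undec}). The first is whether one signature can be
extended, possibly by infinitely many arities, so as to generate the monad of
another. The second is whether a language with one additional constructor can be
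translated back injectively, compatibly with substitution, and without copying or
dropping free variables. Finally, isomorphism is undecidable for signatures given,
like that of the simply--typed lambda calculus, by finitely many schemes over the
simple types (Prop.~\ref{prop:schemes}).

\subsection{Related Work}\label{subsec:related}

\paragraph*{Initial semantics}
Initiality theorems for syntax with binding are due to Fiore, Plotkin and Turi
\cite{FPT99} and, in the language of modules over monads, to Hirschowitz and
Maggesi \cite{HM07}. The typed theorem on which we build was proved by Zsid\'o
\cite{Zsi10} and formalized in \cite{AZ11}. Later work has enlarged the class of
signatures \cite{AHLM21} and unified the different approaches; see Lamiaux et
al.\ \cite{LLSA25} for a recent account. These results lead from a signature to a
monad. We know of no earlier classification of the resulting monads, and of no
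lower bound for comparing them. Free monads go back to Barr \cite{Bar70}, and the
binder--free case of Thm.~\ref{thm:spectrum} is folklore.

\paragraph*{Maximal free expressions}
The decomposition of Ex.~\ref{ex:lc} is familiar from the implementation of
functional languages. It is the extraction of maximal free expressions used by
Wadsworth \cite{Wad71} and Hughes \cite{Hug82}, and primes are close to the
\emph{skeletons} of that literature, cf.\ Balabonski \cite{Bal12}. We use the same
decomposition to describe the monad.

\paragraph*{Counters and counting}
Our source of hardness is reachability in vector addition systems, shown
Ackermann--hard by Czerwi\'nski and Orlikowski \cite{CO21} and by Leroux
\cite{Ler21}. Our reduction also applies to \emph{branching} systems, whose
connection with linear logic and linear terms is due to de Groote, Guillaume and
Salvati \cite{GGS04}. Their reachability problem was shown decidable only recently,
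by Bizi\`ere, Leroux and Sutre \cite{BLS26}.

Boiret, Pi\'orkowski and Schmude \cite{BPS18} give illegal runs of a counter
machine the weight zero, and Xiao and Sun \cite{XS26} express such a weight as the
difference of two observations in order to compare recursion schemes. Our
cancellation is in the same spirit, but it has to be produced by the scoping of
variables alone. Comparing two counts by means of Hilbert's tenth problem is a
classical technique, cf.\ Hack \cite{Hac76}. Comparison up to a constant factor,
which arises in our treatment of embeddings, was studied for weighted automata by
Chistikov et al.\ \cite{CKMP20}.

\subsection*{Synopsis}

The second section recalls signatures, their terms, and the facts on vector
addition systems that we use.

\noindent
The third section introduces primes and spectra, classifies syntax monads, and ends
with the statement of the main theorem.

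\noindent
The fourth section contains its proof.

\noindent
The fifth section treats the undecidable problems, and the last one says what
remains open.

\section{Preliminaries}

We work in classical set theory with choice.

\subsection{Signatures \& their Syntax}

Fix a set $T$ of types, and let $[T,\Set]$ be the category of $T$--indexed families
of sets. An \emph{arity} is an expression
\[ [\vec s_1]t_1,\ \ldots,\ [\vec s_n]t_n \to t_0 \enspace , \]
where $n\ge 0$, the $t_i$ are types and the $\vec s_i$ are finite lists of types.
It describes a constructor with \emph{target} $t_0$ whose $i$--th argument has type
$t_i$ and binds variables of the types $\vec s_i$. We omit empty brackets, and call
the arity \emph{binder--free} if all the $\vec s_i$ are empty.

A \emph{$T$--signature} is a family of arities; the same arity may thus belong to
several constructors. We write $S+S'$ for the disjoint union of two signatures. A
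signature is \emph{finite} if both $T$ and the family are finite, and
\emph{untyped} if $T$ has one element.

A \emph{representation} of $S$ consists of a monad $R$ on $[T,\Set]$ and, for each
arity of $S$, a morphism of $R$--modules, that is, a family of maps
\[ \prod_{i=1}^n R(V+\vec s_i)_{t_i} \longrightarrow R(V)_{t_0} \]
commuting with substitution. Here $V+\vec s$ has one new variable for each entry of
$\vec s$. Morphisms of representations are morphisms of monads which respect these
maps.

\begin{theorem}[\cite{Zsi10,AZ11}]\label{thm:az}
Every $T$--signature $S$ has an initial representation. Its monad sends $V$ to the
family of terms over $S$ with free variables in $V$, and its morphisms of modules
are the constructors.
\end{theorem}

From now on $\Sigma(S)$ denotes \emph{only the monad} of this representation, and
$\cong$ denotes isomorphism of monads on $[T,\Set]$.

\subsection{Terms as Trees}

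We regard a term of $\Sigma(S)(V)_t$ as a finite, ordered, well--typed tree. Each
node is a constructor, a free variable from $V$, or a bound variable. A bound
variable is a leaf with a \emph{pointer} to an entry of the list $\vec s_i$ of an
ancestor, in whose $i$--th argument it lies. Substitution replaces free variables
by trees and changes no pointer. By a subterm we always mean an occurrence of a
subtree.

Let $\one$ be the family with one element at each type. An element of
$\Sigma(S)(\one)_t$ is a \emph{shape} of type $t$, and its free variable leaves are
its \emph{holes}, written $\square$. If the holes of $p$ have the types
$s_1,\ldots,s_n$ from left to right, and $e_i\in\Sigma(S)(V)_{s_i}$, then
$p\fl{e_1,\ldots,e_n}\in\Sigma(S)(V)_t$ is the result of putting $e_i$ into the
$i$--th hole.

The \emph{profile} of $p$ is the formal sum $s_1+\cdots+s_n$, an element of the
free commutative monoid $\N^{(T)}$. Inside an arity, an element $m\in\N^{(T)}$
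abbreviates a list of arguments which bind nothing, $m(s)$ of them of type $s$, in
some fixed order.

\subsection{Vector Addition Systems}\label{subsec:vass}

\begin{definition}
A \emph{branching system} of dimension $d$ is given by a finite set $Q$ of states,
a state $q_*\in Q$, and finitely many \emph{rules}
\begin{equation}\label{eq:rule}
 (q_1,u_1),\ldots,(q_r,u_r)\vdash(q,v)
 \qquad (r\ge0,\quad q_j,q\in Q,\quad u_j,v\in\N^d)\enspace .
\end{equation}
For any $x_1,\ldots,x_r\in\N^d$, this rule derives $(q,x_1+\cdots+x_r+v)$ from the
premises $(q_j,x_j+u_j)$. The \emph{reachability problem} asks whether $(q_*,0)$
has a finite derivation.
\end{definition}

A \emph{vector addition system with states} (VASS) has transitions $(q,\delta,q')$
with $\delta\in\Z^d$, leading from $(q,x)$ to $(q',x+\delta)$ when both vectors lie
in $\N^d$. The question whether it leads from $(q_0,x_0)$ to $(q_1,x_1)$ is a
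special case of the above. Take the rules $\vdash(q_0,x_0)$ and
$(q_1,x_1)\vdash(q_*,0)$, with $q_*$ new, and for each transition the rule
$(q,\delta^-)\vdash(q',\delta^+)$, where $\delta^+$ and $\delta^-$ are the positive
and negative parts of $\delta$.

We use the fast--growing complexity classes $\mathbf F_3=\textsc{Tower}$,
$\mathbf F_4,\ldots$ and $\mathbf F_\omega=\textsc{Ackermann}$ of \cite{Sch16}.
They are closed under complement, and hardness for them is preserved by elementary
reductions. A \textsc{Tower}--hard problem is not elementary, and an
Ackermann--hard problem is not primitive recursive.

\begin{theorem}\label{thm:vass}
\begin{enumerate}
\item Reachability in VASS is Ackermann--hard \cite{CO21,Ler21}.
\item For each $k\ge3$ it is $\mathbf F_k$--hard in dimension $6k$
      \cite[Thm.~1]{CO21}.
\item Reachability in VASS of dimension $d$ reduces, in elementary time, to
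      reachability in VASS of dimension $d+3$ with a single state \cite{HP79}.
\end{enumerate}
\end{theorem}

\section{Primes \& Spectra}

Unless stated otherwise, $T$ and $S$ are arbitrary in this section.

\subsection{Prime Shapes}

\begin{definition}
A subterm is \emph{detachable} if no pointer leads out of it. A shape is
\emph{prime} if its root is a constructor and its only detachable proper subterms
are its holes.
\end{definition}

A free variable is detachable, and a bound variable is not. A detachable subterm of
a term over $V$ is itself a term over $V$.

\begin{example}(Ex.~\ref{ex:lc} cont.)
The shapes $\square\,\square$, $\lambda x.\square$ and $\lambda x.\lambda y.\,x\,y$
are prime. The shape $\lambda x.\,x\,(\lambda y.y)$ is not, since $\lambda y.y$ is
detachable.
\end{example}

\begin{example}\label{ex:binderfree}
An argument of the root which binds nothing is detachable. So the only prime whose
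root is a given binder--free constructor is that constructor applied to holes.
\end{example}

\begin{lemma}\label{lem:factor}
Every term $e$ whose root is a constructor can be written in exactly one way as
$e=p\fl{e_1,\ldots,e_n}$ with $p$ prime.
\end{lemma}

\begin{proof}
Suppose $e=p\fl{e_1,\ldots,e_n}$, where $p$ is any shape whose root is a
constructor. No pointer leaves an $e_i$. Hence the $e_i$ are detachable, and the
subterm at a node of $p$ is detachable in $p$ if and only if the subterm at that
node is detachable in $e$. It follows that $p$ is prime if and only if the $e_i$
are exactly the maximal detachable proper subterms of $e$. This proves uniqueness.

For existence, note that the maximal detachable proper subterms of $e$ are pairwise
disjoint and contain all free variable leaves. Replacing them by holes yields a
shape $p$ with $e=p\fl{e_1,\ldots,e_n}$, which is prime by the above.
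\end{proof}

\subsection{The Syntax Monad is Free}

\begin{definition}
The signature $S^\flat$ has one constructor $\bar p$ for each prime $p$ of $S$. If
$p$ has type $t$ and holes of types $s_1,\ldots,s_n$, then $\bar p$ has the
binder--free arity $s_1,\ldots,s_n\to t$.
\end{definition}

\begin{theorem}\label{thm:free}
For every $T$--signature $S$ we have $\Sigma(S^\flat)\cong\Sigma(S)$.
\end{theorem}

\begin{proof}
The maps $(e_1,\ldots,e_n)\mapsto p\fl{e_1,\ldots,e_n}$ commute with substitution,
so they form a representation of $S^\flat$ in the monad $\Sigma(S)$. By
Thm.~\ref{thm:az} there is a morphism of monads
$\varphi:\Sigma(S^\flat)\to\Sigma(S)$ which fixes variables and satisfies
\[ \varphi\bigl(\bar p(d_1,\ldots,d_n)\bigr)
   = p\fl{\varphi(d_1),\ldots,\varphi(d_n)}\enspace . \]
We show by induction on its size that each term $e$ has exactly one preimage. The
right--hand side above is never a variable, which settles the case that $e$ is one.
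Otherwise Lemma~\ref{lem:factor} determines $p$ and the terms $\varphi(d_i)$, and
these are smaller than $e$.
\end{proof}

In other words, $\Sigma(S)$ is the free monad on a polynomial endofunctor of
$[T,\Set]$. We shall use the following consequence. Choose for each prime of $S$ a
shape over $S'$ of the same type and profile, together with a type--preserving
bijection between their holes. This is a representation of $S^\flat$ in
$\Sigma(S')$, so it extends to a morphism of monads $\Sigma(S)\to\Sigma(S')$, which
replaces each prime factor of a term by the chosen shape.

\subsection{A Complete Invariant}

\begin{definition}
The \emph{spectrum} of $S$ is the function $g_S$ which associates to
$m\in\N^{(T)}$ and $t\in T$ the cardinality $g_S(m,t)$ of the set of primes of
profile $m$ and type $t$.
\end{definition}

\begin{theorem}\label{thm:spectrum}
For $T$--signatures $S$ and $S'$ we have $\Sigma(S)\cong\Sigma(S')$ if and only if
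$g_S=g_{S'}$.
\end{theorem}

\begin{proof}
By Ex.~\ref{ex:binderfree} we have $g_{S^\flat}=g_S$. By Thm.~\ref{thm:free} we may
therefore assume that $S$ and $S'$ are binder--free. If their spectra agree, they
differ only by the names of the constructors and the order of the arguments, and
the monads are isomorphic.

For the converse we describe the spectrum in terms of the monad $R=\Sigma(S)$. Let
$p\in R(\one)_t$ have profile $m$. If $V$ has two elements at type $s$ and one at
each other type, then $p$ has exactly $2^{m(s)}$ preimages under $R(V)\to R(\one)$.
So the functor $R$ determines $m$.

Next consider the multiplication $\mu:R(R(\one))\to R(\one)$. An element of its
domain is a tree whose variable leaves are labelled by shapes, and $\mu$ grafts
these shapes onto the tree. The preimages of $p$ therefore correspond to the sets
of constructor nodes of $p$ which are closed under taking ancestors. There is one
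such set if $p$ is a hole, there are two if $p$ has exactly one constructor node,
and there are at least three otherwise. So $p$ is prime if and only if it has
exactly two preimages under $\mu$.

An isomorphism of monads commutes with both maps considered. Its component at
$\one$ thus restricts to a bijection between the primes of any given profile and
type.
\end{proof}

In particular, two finite binder--free signatures can be compared in polynomial
time, by sorting their arities.

\subsection{Untyped Syntax}

For an untyped signature a profile is a natural number, and we write $g_S(n)$. A
\emph{binder} is a constructor whose arity is not binder--free.

\begin{proposition}\label{prop:untyped}
Let $S$ be an untyped signature with at most countably many constructors, of which
$a_n$ are binder--free with $n$ arguments.
\begin{enumerate}
\item If $S$ has no binder, then $g_S(n)=a_n$ for all $n$.
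\item If $S$ has a binder, and no constructor has two or more arguments, then
  $g_S(0)=\aleph_0$, the value $g_S(1)$ is the number of constructors with one
  argument, and $g_S(n)=0$ for $n\ge2$.
\item If $S$ has a binder, and some constructor has two or more arguments, let $r$
  be the least number of non--binding arguments of a binder of $S$. Then
  $g_S(n)=a_n$ for $n<r$, and $g_S(n)=\aleph_0$ for $n\ge r$.
\end{enumerate}
Hence isomorphism of the monads of finite untyped signatures is decidable in
polynomial time.
\end{proposition}

\begin{proof}
There are at most countably many shapes. Case (1) is Ex.~\ref{ex:binderfree}.

In case (2) every shape is a chain. A chain ending in a hole contains no pointer,
so it is prime exactly if it has one constructor. Any chain of binders ending in a
variable bound at the root is a prime without holes.

In case (3), the non--binding arguments of the root of a prime are holes. So a
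prime with fewer than $r$ holes has a binder--free root. Now let $n\ge r$. Let
$\alpha$ be a binder with $r$ non--binding arguments, let $x$ be a variable that it
binds in its $i$--th argument, and let $\beta$ have at least two arguments.
Starting from $e=x$, apply $e\mapsto\beta(e,\square,x,\ldots,x)$ exactly $n-r$
times, and then $e\mapsto\beta(e,x,\ldots,x)$ any number of times. Variables bound
by $\beta$ are left unused. Make the result the $i$--th argument of $\alpha$, fill
each other binding argument with a variable bound there, and fill the remaining
arguments with holes. Every constructor below the root lies above an occurrence of
$x$. We obtain infinitely many primes with $n$ holes.

For finite $S$ the spectrum is thus constant beyond the largest number of arguments
of a constructor, and its values can be read off from $S$.
\end{proof}

\begin{example}(Ex.~\ref{ex:lc} cont.)
The lambda calculus falls under (3) with $r=0$, so all entries of its spectrum are
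$\aleph_0$. The same holds after adding any countable family of constructors, such
as constants, pairs or a \textsf{let}. Thus the single monad $\LC$ underlies an
initial representation of each of these signatures, and also of the binder--free
signature with countably infinitely many constructors of each arity.
\end{example}

\subsection{The Isomorphism Problem}

The \emph{isomorphism problem} asks, given a finite set $T$ and two finite
$T$--signatures $S$ and $S'$, whether $\Sigma(S)\cong\Sigma(S')$. A single entry of
the spectrum can always be computed:

\begin{proposition}\label{prop:core}
For finite $S$, the value $g_S(m,t)\in\N\cup\{\aleph_0\}$ is computable from $S$,
$m$ and $t$. Hence the complement of the isomorphism problem is recursively
enumerable.
\end{proposition}

\begin{proof}
Erase the pointers of a shape, marking each bound variable of type $s$ by a symbol
$\bullet_s$. This yields a tree over a finite alphabet, and each such tree comes
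from finitely many shapes. Say that a node is \emph{in the scope of $s$} if some
strict ancestor binds a variable of type $s$ in the argument containing the node.

Redirecting each pointer to the outermost available binder of its type turns a
prime into a prime. So a well--typed tree comes from a prime if and only if
\begin{itemize}
\item its root is a constructor,
\item each leaf $\bullet_s$ is in the scope of $s$, and
\item each constructor node other than the root is, for some $s$, in the scope of
      $s$ and above a leaf $\bullet_s$.
\end{itemize}
These conditions, together with having type $t$ and profile $m$, are definable in
monadic second--order logic. They therefore describe an effectively regular tree
language, for which one can decide finiteness and, if it is finite, list the
elements \cite{TATA}. If it is infinite, then $g_S(m,t)=\aleph_0$. Otherwise we
count the primes by inspection. The last claim follows from
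Thm.~\ref{thm:spectrum}.
\end{proof}

Comparing all entries is a different matter:

\begin{mtheorem}\label{thm:main}
\begin{enumerate}
\item The isomorphism problem is Ackermann--hard, and hence not primitive
  recursive. This holds even for pairs of signatures which differ in a single
  arity and in which each arity binds at most one variable.
\item For each $k\ge3$, the isomorphism problem for finite signatures over a fixed
  set of $6k+14$ types is $\mathbf F_k$--hard.
\end{enumerate}
\end{mtheorem}

\section{The Lower Bound}\label{sec:lower}

To a branching system we associate two finite signatures $S^+$ and $S^-$ whose
monads are isomorphic exactly if $(q_*,0)$ is not derivable. There are four steps:
\begin{itemize}
\item a device which confines the comparison of two spectra to chosen profiles,
\item the definition of $S^+$ and $S^-$,
\item the computation of the difference of their spectra at the chosen profiles,
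\item the interpretation of this difference in terms of derivations.
\end{itemize}

\subsection{Masking Profiles}

Let $C$ be a finite $T_0$--signature. Let $B_j,P_j\subseteq\N^{(T_0)}$ be finite
sets for $j=1,\ldots,\ell$, and put
\[ M:=\bigcup_{j=1}^{\ell}\,(B_j+P_j^*)\enspace , \]
where $P_j^*$ is the submonoid generated by $P_j$. We enlarge $T_0$ to a set $T$ by
new types $o,w_1,\ldots,w_\ell$. The \emph{mask} for $M$ consists of the arities
\begin{align}
 [w_j]w_j,\ b &\to o   && (b\in B_j)\enspace , \label{eq:maskroot}\\
 w_j,\ p &\to w_j && (p\in P_j\cup\{0\})\enspace . \label{eq:maskloop}
\end{align}
A \emph{root arity} is an arity $\alpha$ of the form $[a]q\to o$ with $a,q\in T_0$.
Let $h_\alpha(m)$ be the number of primes of $C+\alpha$ with root $\alpha$ and
profile $m$. We call the profiles in $\N^{(T_0)}\setminus M$ \emph{visible}.

\begin{lemma}\label{lem:mask}
For a finite family $K$ of root arities, let $S_K$ be the $T$--signature consisting
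of $C$, the mask for $M$, and $K$. Then
\[ g_{S_K}(m,o)=\sum_{\alpha\in K}h_\alpha(m)\qquad\text{for every visible } m\enspace , \]
and all other entries of $g_{S_K}$ are independent of $K$.
\end{lemma}

\begin{proof}
No arity has an argument of type $o$, so a constructor with target $o$ can only
occur at the root. The primes whose root is not in $K$ thus do not depend on $K$. A
subterm whose type lies in $T_0$ contains only constructors of $C$ and only types
from $T_0$. Hence the primes with root $\alpha\in K$ are those counted by
$h_\alpha$; they have type $o$ and a profile in $\N^{(T_0)}$.

It remains to count the primes with a root \eqref{eq:maskroot} and a profile in
$\N^{(T_0)}$. Following first arguments from the root, we pass through a chain of
constructors \eqref{eq:maskloop} and arrive at a variable of type $w_j$. This is
not a hole, so it is the variable $x$ bound at the root. All other arguments along
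the way have types in $T_0$ and therefore do not contain $x$. No other variable is
bound above them, so they are detachable and must be holes.

Conversely, any such chain is prime, since each of its constructors lies above $x$.
The profiles of these chains are exactly the elements of $M$. Each occurs
infinitely often, because \eqref{eq:maskloop} with $p=0$ can be repeated. So the
mask contributes nothing at a visible profile, while for $m\in M$ we have
$g_{S_K}(m,o)=\aleph_0$ whatever $K$ is.
\end{proof}

\subsection{The Signatures associated to a System}

Fix a branching system of dimension $d$. We say that the rule \eqref{eq:rule} has
$v(i)$ \emph{tokens} of colour $i$, and that its $j$--th premise has $u_j(i)$
\emph{slots} of colour $i$, for $i=1,\ldots,d$. Tokens and slots are regarded as
distinct, linearly ordered objects. Write $|v|$ for the number of tokens of the
rule and $|u|$ for the number of slots of all its premises together.

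The set $T_0$ consists of
\begin{itemize}
\item two types $q^{+}$ and $q^{-}$ for each state $q$, where we identify the signs
      with $\pm1$,
\item a type $c_i$ for each colour $i$, and
\item three types $a$, $y$ and $z$.
\end{itemize}
The signature $C$ has one constructor for each rule \eqref{eq:rule}, each subset
$X$ of its slots, and each choice of signs $\varepsilon_1,\ldots,\varepsilon_r$.
Its arity is
\begin{equation}\label{eq:arity}
 [\vec X_1]q_1^{\varepsilon_1},\ \ldots,\ [\vec X_r]q_r^{\varepsilon_r},\quad
 \sum_{i} v(i)\,c_i,\quad a,\quad (1+|v|)\,y,\quad (1+|u|)\,z
 \ \longrightarrow\ q^{\varepsilon}\enspace ,
\end{equation}
where $\vec X_j$ has one entry $c_i$ for each slot of colour $i$ of the $j$--th
premise which belongs to $X$, and
\begin{equation}\label{eq:sign}
 \varepsilon=\varepsilon_1\cdots\varepsilon_r\cdot(-1)^{|u|-|X|}\enspace .
\end{equation}
Thus a token is an argument of type $c_i$, and a slot either binds a variable of
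type $c_i$ or changes the sign. The argument of type $a$ will make shapes prime.
The arguments of types $y$ and $z$ record the numbers of tokens and slots in the
profile.

We use the mask with $\ell=3$ given by
\begin{align*}
 B_1&=T_0\setminus\{y,z\}\,, & B_2&=\{y\}\,, & B_3&=\{z\}\,,\\
 P_1&=T_0\,, & P_2&=\{y,\ y+z\}\,, & P_3&=\{z,\ y+z\}\,.
\end{align*}
The visible profiles are then exactly the $n(y+z)$ with $n\in\N$.

\begin{definition}
For $\varepsilon=\pm$, the signature $S^\varepsilon$ consists of $C$, this mask,
and the root arity
\[ \alpha^\varepsilon:\quad [a]q_*^{\varepsilon}\to o\enspace . \]
\end{definition}

Both signatures are over the same set of $2|Q|+d+7$ types. Put
$h^\varepsilon(n):=h_{\alpha^\varepsilon}\bigl(n(y+z)\bigr)$. By
Thm.~\ref{thm:spectrum} and Lemma~\ref{lem:mask},
\begin{equation}\label{eq:criterion}
 \Sigma(S^+)\cong\Sigma(S^-)\quad\Longleftrightarrow\quad
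 h^+(n)=h^-(n)\ \text{ for all } n\in\N\enspace .
\end{equation}

\subsection{Counting with Signs}

A \emph{rule tree} is a finite ordered tree $D$ labelled by rules, such that a node
labelled \eqref{eq:rule} has $r$ children, the rule at its $j$--th child concludes
in the state $q_j$, and the rule at the root concludes in $q_*$. No condition is
put on the vectors. The tokens and slots of $D$ are those of all its nodes, taken
disjointly.

An \emph{assignment} for $D$ is a colour--preserving map $f$ from the tokens of $D$
to the slots of $D$, subject to the following condition: a token may be sent to a
slot of the $j$--th premise of a node $\nu$ only if it lies in the subtree at the
$j$--th child of $\nu$.

\begin{lemma}\label{lem:count}
The numbers $h^+(n)$ and $h^-(n)$ are finite. Their difference $h^+(n)-h^-(n)$ is
the number of pairs $(D,f)$ in which $D$ is a rule tree whose numbers of nodes and
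of tokens add up to $n$, and $f$ is a bijective assignment for $D$.
\end{lemma}

\begin{proof}
Consider a shape with root $\alpha^+$ or $\alpha^-$ all of whose holes have type
$y$ or $z$. No constructor has target $a$, $y$, $z$ or $c_i$. The types $y$, $z$
and $q^\pm$ are never bound, and $a$ is bound only at the root. Consequently
\begin{itemize}
\item each subterm of type $y$ or $z$ is a hole,
\item each subterm of type $a$ is the variable bound at the root,
\item each subterm of type $c_i$ is a bound variable, and
\item each subterm of a type $q^\pm$ begins with a constructor \eqref{eq:arity}.
\end{itemize}
Every constructor below the root has an argument of type $a$, so the shape is
prime.

The constructors of the shape determine a rule tree $D$ and a subset $X$ of the set
$L$ of slots of $D$. The pointers of the variables of types $c_i$ determine an
assignment $f$ with image in $X$. Conversely, any such triple $(D,X,f)$ comes from
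exactly one shape, because \eqref{eq:sign} determines all signs, starting from the
leaves. The root of this shape is $\alpha^\varepsilon$ with
$\varepsilon=(-1)^{|L\setminus X|}$.

If $D$ has $N$ nodes and $k$ tokens, the profile is $(N+k)\,y+(N+|L|)\,z$. It
equals $n(y+z)$ if and only if $k=|L|$ and $N+k=n$. Only finitely many $D$ satisfy
this. Summing over them, we get
\[ h^+(n)-h^-(n)=\sum_{D}\ \sum_{f}\
   \sum_{\operatorname{im}f\subseteq X\subseteq L}(-1)^{|L\setminus X|}\enspace . \]
The innermost sum is $1$ if $f$ is surjective and $0$ otherwise. Finally, $f$ is
surjective and $k=|L|$ if and only if $f$ is bijective.
\end{proof}

\begin{example}
Let $d=1$, and let $D$ be a chain which, read from the leaf upwards, starts at $0$
and adds $-1,+1,+1,-1$. It is not a derivation, since the first step leaves $\N$.
It has exactly one assignment, which sends both tokens to the upper slot. The lower
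slot is unused, so it may belong to $X$ or not. The two resulting primes have
opposite signs and cancel.
\end{example}

\subsection{Reachability \& Isomorphism}

\begin{lemma}\label{lem:match}
A rule tree $D$ has a bijective assignment if and only if it is the tree of rules
of a derivation of $(q_*,0)$.
\end{lemma}

\begin{proof}
For a node $\nu$ let $x_\nu\in\Z^d$ count, colour by colour, the tokens minus the
slots of the nodes of the subtree at $\nu$, including $\nu$ itself. If $\nu$ has
the rule \eqref{eq:rule} and the children $\nu_1,\ldots,\nu_r$, then
$x_\nu=\sum_j(x_{\nu_j}-u_j)+v$. So $D$ comes from a derivation of $(q_*,0)$ if and
only if
\begin{equation}\label{eq:valid}
 x_{\mathrm{root}}=0\qquad\text{and}\qquad
 x_{\nu_j}\ge u_j\ \text{ for all $\nu$ and $j$}\enspace .
\end{equation}
Let $f$ be a bijective assignment. Then $x_{\mathrm{root}}=0$. The slots of the
subtree at $\nu_j$, and those of the $j$--th premise of $\nu$, all have their
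preimages in the subtree at $\nu_j$. This gives $x_{\nu_j}\ge u_j$.

Conversely, assume \eqref{eq:valid}, and match slots with tokens from the leaves
upwards. Once all slots of the subtree at $\nu_j$ have been matched, its unmatched
tokens are counted by $x_{\nu_j}$. As $x_{\nu_j}\ge u_j$, they suffice for the
slots of the $j$--th premise of $\nu$. As $x_{\mathrm{root}}=0$, no token is left
at the end.
\end{proof}

Combining \eqref{eq:criterion} with Lemmas~\ref{lem:count} and~\ref{lem:match}, we
obtain the reduction:

\begin{theorem}\label{thm:reduction}
For every branching system, $\Sigma(S^+)\cong\Sigma(S^-)$ if and only if $(q_*,0)$
is not derivable. \qed
\end{theorem}

\begin{proof}[Proof of the Main Theorem~\ref{thm:main}]
The signatures $S^\pm$ are computed from the system in elementary time, and they
differ only in the root arity.

For (1), turn an instance of VASS reachability into a branching system as in
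Subsec.~\ref{subsec:vass}. Using new intermediate states, split each subtraction
into subtractions of unit vectors. Then each rule has at most one slot, so each
arity of $S^\pm$ binds at most one variable. The claim follows from
Thm.~\ref{thm:reduction} and Thm.~\ref{thm:vass}(1).

For (2), Thm.~\ref{thm:vass}(2) and (3) show that reachability is
$\mathbf F_k$--hard for VASS with one state in dimension $d=6k+3$. The
corresponding branching systems have two states, so that $S^\pm$ use
$4+d+7=6k+14$ types.
\end{proof}

The same examples show that two syntax monads can agree for a very long time before
they differ.

\begin{corollary}
There is no primitive recursive function $F$ such that any two finite
$T$--signatures of total size $N$ with non--isomorphic monads have spectra which
differ at a profile with at most $F(N)$ holes.
\end{corollary}

\begin{proof}
If the spectra of $S^+$ and $S^-$ differ at a profile, then this profile is some
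$n(y+z)$, and by Lemmas~\ref{lem:count} and~\ref{lem:match} there is a derivation
of $(q_*,0)$ with at most $n$ nodes. Given $F$, exhaustive search would decide VASS
reachability in primitive recursive time.
\end{proof}

\section{Extensions, Embeddings \& Schemes}\label{sec:undec}

We turn to three neighbouring problems. A \emph{linear embedding} between two
syntax monads is a morphism of monads $\varphi$ with injective components such that
each free variable occurs in $\varphi(e)$ exactly as often as in $e$, for every
term $e$.

\begin{theorem}\label{thm:undec}
Over a fixed set $T$ of $26$ types, the following problems are undecidable.
\begin{enumerate}
\item Given finite $T$--signatures $S$ and $S'$, is there a $T$--signature $E$,
  possibly infinite, with $\Sigma(S+E)\cong\Sigma(S')$?
\item Given a finite $T$--signature $S$ and an arity $\alpha$, is there a linear
  embedding $\Sigma(S+\alpha)\to\Sigma(S)$?
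\end{enumerate}
\end{theorem}

The inclusion $\Sigma(S)\to\Sigma(S+\alpha)$ is always a linear embedding. So (2)
also shows that mutual linear embeddability of syntax monads is undecidable.

\subsection{Polynomials in the Spectrum}

It is undecidable whether a polynomial $H\in\Z[x_1,\ldots,x_d]$ has a zero in
$\N^d$, already for $d=9$ (Matiyasevich, see \cite{Jon82}). Write $H^2-1=B-A$,
where $A$ and $B$ have coefficients in $\N$. Then $H$ has no zero if and only if
\begin{equation}\label{eq:ineq}
 A(n)\le B(n)\qquad\text{for all } n\in\N^d\enspace .
\end{equation}

Let $T_0$ consist of the types $a$, $q_A$, $q'_A$, $q_B$, $q'_B$, $c_1,\ldots,c_d$
and $z_0,\ldots,z_d$. For $F\in\{A,B\}$, the signature $C$ has the arities
\[ [c_i]q_F,\ z_i\to q_F\quad(1\le i\le d)\,,\qquad q'_F\to q_F\,,\qquad
   a\to q'_F\enspace , \]
and, for each monomial $\kappa\,x_1^{e_1}\cdots x_d^{e_d}$ of $F$, $\kappa$ copies
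of the arity
\begin{equation}\label{eq:monomial}
 q'_F,\ \sum_i e_i\,c_i,\ z_0\to q'_F\enspace .
\end{equation}
We take the mask with $\ell=1$, $B_1=T_0\setminus\{z_0,\ldots,z_d\}$ and $P_1=T_0$,
and the root arities $\alpha_F:[a]q_F\to o$. There are $2d+8=26$ types in all. The
visible profiles are the
\[ m_{n,k}:=n_1z_1+\cdots+n_dz_d+kz_0\qquad(n\in\N^d,\ k\in\N)\enspace . \]

\begin{lemma}\label{lem:poly}
Every shape of type $o$ with a visible profile is prime, and its root is a root
arity. Moreover
\[ h_{\alpha_F}(m_{n,k})=\frac{(n_1+\cdots+n_d)!}{n_1!\cdots n_d!}\cdot F(n)^k
   \enspace , \]
where $0^0=1$.
\end{lemma}

\begin{proof}
Suppose that the root is of the form \eqref{eq:maskroot}. Its second argument has a
type in $B_1$, and no variable is bound above it. If this type is $a$ or $c_i$, the
argument is a hole. Otherwise, following first arguments, we reach a variable of
type $q_F$, $q'_F$ or $a$, which is a hole since $C$ binds none of these types. In
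both cases the profile is not visible.

Now let the root be $\alpha_F$ and the profile $m_{n,k}$. Following first
arguments, we meet $n_i$ binders of type $c_i$ for each $i$, in any order, then the
constructor $q'_F\to q_F$, then $k$ constructors \eqref{eq:monomial}, then
$a\to q'_F$, and finally the variable bound at the root. Every constructor lies
above this variable, so the shape is prime. The binders can be ordered in a
multinomial number of ways. At each of the $k$ further nodes we choose a
constructor \eqref{eq:monomial} and, for each of its arguments of type $c_i$, one
of $n_i$ bound variables. This gives $F(n)$ choices per node.
\end{proof}

Let $S_A$, $S_B$ and $S_{AB}$ be the signatures $S_K$ of Lemma~\ref{lem:mask} for
$K=\{\alpha_A\}$, $\{\alpha_B\}$ and $\{\alpha_A,\alpha_B\}$, each enlarged by one
constructor $\suc:o\to o$. A subterm of type $o$ has only occurrences of $\suc$
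above it and is therefore detachable. So the only new prime is $\suc(\square)$, and
the spectra still compare as in Lemma~\ref{lem:mask}. By Lemma~\ref{lem:poly}, the
shapes of type $o$ with a visible profile are now exactly the $\suc^j(p)$, where
$j\in\N$ and $p$ is a prime of that type and profile.

\subsection{Extensions \& Embeddings}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
(1) We show that $\Sigma(S_A+E)\cong\Sigma(S_B)$ for some $E$ if and only if
\eqref{eq:ineq} holds. Primes of $S_A$ remain primes of $S_A+E$. So an isomorphism
implies $g_{S_A}\le g_{S_B}$, and the profiles $m_{n,1}$ give \eqref{eq:ineq}.

Conversely, assume \eqref{eq:ineq}. For each visible $m$, let $E$ contain
$h_{\alpha_B}(m)-h_{\alpha_A}(m)\ge0$ copies of the binder--free arity $m\to o$.
Subterms of type $o$ are still detachable, so each new constructor occurs in
exactly one prime, namely itself applied to holes. Hence $g_{S_A+E}=g_{S_B}$, and
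Thm.~\ref{thm:spectrum} applies.

\smallskip
(2) Note that $S_{AB}=S_B+\alpha_A$. We show that there is a linear embedding
$\varphi:\Sigma(S_{AB})\to\Sigma(S_B)$ if and only if \eqref{eq:ineq} holds. Call a
prime \emph{proper} if it has type $o$ and differs from $\suc(\square)$.

Assume \eqref{eq:ineq}. At each profile, $S_{AB}$ has at most twice as many proper
primes as $S_B$. Choose an injection $p\mapsto(j(p),p')$ which sends each proper
prime $p$ of $S_{AB}$ to a number $j(p)\in\{0,1\}$ and a proper prime $p'$ of $S_B$
of the same profile. As explained after Thm.~\ref{thm:free}, there is a morphism of
monads $\varphi$ which fixes the primes of types other than $o$ and sends
\[ \suc(\square)\mapsto\suc^2(\square)\,,\qquad p\mapsto\suc^{j(p)}(p')\enspace , \]
for some type--preserving matching of the holes of $p$ and $p'$. It preserves
numbers of occurrences, and it is the identity at types other than $o$. At type $o$
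it sends $\suc^i(x)$ to $\suc^{2i}(x)$, and $\suc^i(p\fl{\vec e\,})$ to
$\suc^{2i+j(p)}(p'\fl{\vec e\,'})$, where $\vec e\,'$ is $\vec e$ permuted
according to the matching. By Lemma~\ref{lem:factor} the image determines
$2i+j(p)$, $p'$ and $\vec e\,'$, hence $i$, $p$ and $\vec e$. So $\varphi$ is
injective.

Conversely, let $\varphi$ be a linear embedding, and let $x$ be a variable of type
$o$. The term $\varphi(\suc(x))$ contains $x$, so it equals $\suc^r(x)$ for some
$r$. Since $\varphi(x)=x$, injectivity gives $r\ge1$. Compatibility with
substitution yields $\varphi(\suc(e))=\suc^r(\varphi(e))$ for all $e$ of type $o$.

Fix a visible profile $m$. As $\varphi$ preserves profiles, it sends each proper
prime $p$ of profile $m$ to some $\suc^{j(p)}(p')$, with $j(p)\in\N$ and $p'$ a
proper prime of $S_B$ of profile $m$. Then
$\varphi(\suc^i(p))=\suc^{ri+j(p)}(p')$ for all $i$. By injectivity, the map
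$p\mapsto(j(p)\bmod r,\ p')$ is injective. Lemma~\ref{lem:poly} now gives
\[ A(n)^k+B(n)^k\le r\cdot B(n)^k\qquad\text{for all $n$ and $k$}\enspace . \]
If $A(n)>B(n)$ for some $n$, this fails for large $k$.
\end{proof}

\subsection{Infinitely many Types}

The signature of the simply--typed lambda calculus is not finite, but it has a
finite description. Let $\mathcal T::=*\mid\mathcal T\Rightarrow\mathcal T$. A
\emph{scheme} is an arity whose types may contain type variables, such as
$[X]Y\to(X\Rightarrow Y)$. It stands for the family of its instances over
$\mathcal T$. Here the types themselves can store counters, and no cancellation is
needed.

\begin{proposition}\label{prop:schemes}
It is undecidable whether two $\mathcal T$--signatures, each given by finitely many
schemes, have isomorphic monads.
\end{proposition}

\begin{proof}
It is undecidable whether a two--counter machine leads from a given configuration
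$\gamma_0$ to a given configuration $\gamma_1$ \cite{Min67}. Code numbers by
$\underline 0=*$ and $\underline{n+1}=*\Rightarrow\underline n$. Put
$(i;X,Y):=\underline i\Rightarrow(X\Rightarrow Y)$, and identify the configuration
with instruction $i$ and counters $m,n$ with the type
$(i;\underline m,\underline n)$.

An instruction $i$ which increments the first counter and jumps to $j$ gives the
scheme $(j;*\Rightarrow X,Y)\to(i;X,Y)$. An instruction $i$ which jumps to $j$ if
the first counter is zero, and otherwise decrements it and jumps to $j'$, gives
\[ (j;*,Y)\to(i;*,Y)\qquad\text{and}\qquad (j';X,Y)\to(i;*\Rightarrow X,Y)
   \enspace . \]
The second counter is treated likewise. The instances whose target is a
configuration $\gamma$ are exactly the arities $\gamma'\to\gamma$ with $\gamma'$
the successor of $\gamma$.

Let $S$ consist of these schemes and $[\gamma_1]\gamma_0\to *$, and let $S'$
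consist of these schemes and $\gamma_0\to *$. All shapes are chains. No argument
has type $*$, so the additional constructor occurs only at the root. A chain ending
in a hole is prime exactly if it has one constructor, and such chains contribute
equally to both spectra. A chain ending in a bound variable can exist only over
$S$. It is a prime without holes, and it exists exactly if the machine leads from
$\gamma_0$ to $\gamma_1$. We conclude by Thm.~\ref{thm:spectrum}.
\end{proof}

\section{Conclusions \& Future Work}

The morphisms of modules in the theorem of Ahrens and Zsid\'o cannot be recovered
from the monad, and neither can their arities. The monad of a typed binding
signature is free, and it retains exactly the number of primes of each type and
profile. For finite signatures these numbers are easy to compare if either types or
binders are absent. When both are present, no primitive recursive algorithm
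compares them.

We have not settled whether the isomorphism problem for finite signatures is
decidable. Our only upper bound is Prop.~\ref{prop:core}. By
Thm.~\ref{thm:reduction}, a decision procedure would also solve reachability in
branching vector addition systems. The undecidability proofs of
Sec.~\ref{sec:undec} do not carry over, since they use either inequalities between
spectra or infinitely many types.

Unlike those of \cite{AZ11}, our proofs have not been checked by a proof assistant.
Theorem~\ref{thm:free} would be the natural place to start, as both directions of
its isomorphism are given by explicit recursions on terms.

\begin{thebibliography}{CKMP20}

\bibitem[AHLM21]{AHLM21}
B.~Ahrens, A.~Hirschowitz, A.~Lafont, M.~Maggesi.
Presentable signatures and initial semantics.
\emph{Logical Methods in Computer Science} 17(2), 2021.

\bibitem[AR99]{AR99}
T.~Altenkirch, B.~Reus.
Monadic presentations of lambda terms using generalized inductive types.
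In \emph{CSL}, 1999.

\bibitem[AZ11]{AZ11}
B.~Ahrens, J.~Zsid\'o.
Initial semantics for higher-order typed syntax in Coq.
\emph{Journal of Formalized Reasoning} 4(1), 2011.

\bibitem[Bal12]{Bal12}
T.~Balabonski. A unified approach to fully lazy sharing. In \emph{POPL}, 2012.

\bibitem[Bar70]{Bar70}
M.~Barr. Coequalizers and free triples. \emph{Mathematische Zeitschrift} 116, 1970.

\bibitem[BLS26]{BLS26}
C.~Bizi\`ere, J.~Leroux, G.~Sutre.
Solving the reachability problem for branching vector addition systems via
semilinear inductive invariants. arXiv:2607.09558, 2026.

\bibitem[BPS18]{BPS18}
A.~Boiret, R.~Pi\'orkowski, J.~Schmude.
Reducing transducer equivalence to register automata problems solved by ``Hilbert
method''. In \emph{FSTTCS}, 2018.

\bibitem[C$^+$07]{TATA}
H.~Comon et al. \emph{Tree Automata Techniques and Applications}. 2007.

\bibitem[CKMP20]{CKMP20}
D.~Chistikov, S.~Kiefer, A.~S.~Murawski, D.~Purser.
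The big-O problem for labelled Markov chains and weighted automata.
In \emph{CONCUR}, 2020.

\bibitem[CO21]{CO21}
W.~Czerwi\'nski, \L.~Orlikowski.
Reachability in vector addition systems is Ackermann-complete.
In \emph{FOCS}, 2021. arXiv:2104.13866.

\bibitem[FPT99]{FPT99}
M.~Fiore, G.~Plotkin, D.~Turi.
Abstract syntax and variable binding. In \emph{LICS}, 1999.

\bibitem[GGS04]{GGS04}
P.~de Groote, B.~Guillaume, S.~Salvati.
Vector addition tree automata. In \emph{LICS}, 2004.

\bibitem[Hac76]{Hac76}
M.~Hack. The equality problem for vector addition systems is undecidable.
\emph{Theoretical Computer Science} 2, 1976.

\bibitem[HM07]{HM07}
A.~Hirschowitz, M.~Maggesi.
Modules over monads and linearity. In \emph{WoLLIC}, 2007.

\bibitem[HP79]{HP79}
J.~Hopcroft, J.-J.~Pansiot.
On the reachability problem for 5-dimensional vector addition systems.
\emph{Theoretical Computer Science} 8, 1979.

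\bibitem[Hug82]{Hug82}
R.~J.~M.~Hughes.
Super-combinators: a new implementation method for applicative languages.
In \emph{LISP and Functional Programming}, 1982.

\bibitem[Jon82]{Jon82}
J.~P.~Jones. Universal Diophantine equation.
\emph{Journal of Symbolic Logic} 47(3), 1982.

\bibitem[Ler21]{Ler21}
J.~Leroux. The reachability problem for Petri nets is not primitive recursive.
In \emph{FOCS}, 2021.

\bibitem[LLSA25]{LLSA25}
T.~Lamiaux, A.~Lafont, H.~Salou, B.~Ahrens.
A unified framework for initial-algebra semantics of syntax with variable binding.
arXiv:2502.10811.

\bibitem[Min67]{Min67}
M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem[Sch16]{Sch16}
S.~Schmitz. Complexity hierarchies beyond Elementary.
\emph{ACM Transactions on Computation Theory} 8(1), 2016.

\bibitem[Wad71]{Wad71}
C.~P.~Wadsworth. \emph{Semantics and Pragmatics of the Lambda-Calculus}.
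PhD thesis, University of Oxford, 1971.

\bibitem[XS26]{XS26}
M.~Xiao, Y.~Sun.
Tree equivalence of higher-order recursion schemes is undecidable.
arXiv:2610.39678, 2026.

\bibitem[Zsi10]{Zsi10}
J.~Zsid\'o. \emph{Typed Abstract Syntax}.
PhD thesis, Universit\'e de Nice -- Sophia Antipolis, 2010.

\end{thebibliography}
\end{document}
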